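\documentclass[preprint,1p,times]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Periodic points and the chain control set of a class of discrete-time linear systems on the affine group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider discrete-time linear systems on the two-dimensional affine group, viewed as a Euclidean half-plane, whose trajectories stay on vertical lines. When the vertical eigenvalue satisfies $0<|d|<1$, Cavalheiro, Cossich and Santana showed that there is a unique chain control set, and that it is the union of infinitely many control sets with empty interior. We give a short, self-contained proof of this theorem which treats both signs of $d$ at once.
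\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllability asks whether each state of a system can be steered to each other state. Chain controllability asks the same when arbitrarily small errors may be made between long pieces of trajectory. If the answer is negative on the whole state space, one looks for the largest regions of approximate controllability and of chain controllability. These are the control sets and the chain control sets, for which the standard reference is Colonius and Kliemann \cite{CK}.

For continuous-time linear systems on $\mathbb{R}^n$ with bounded controls, Colonius, Santana and Viscovini \cite{CSV} determined the unique chain control set. Da Silva \cite{DS} proved uniqueness for continuous-time linear systems on Lie groups whose drift has compact central subgroup. On the affine group $\mathrm{Aff}(2,\mathbb{R})$, control sets in continuous time were described in \cite{AD}, and controllability in discrete time was studied in \cite{CSCA}. Cavalheiro, Cossich and Santana \cite{CCS} then considered the discrete-time linear systems on this group that preserve the first coordinate. Their main theorem \cite[Propositions 6 and 8--10]{CCS} assumes that the second eigenvalue satisfies $0<|d|<1$. It gives an explicit control set $D_x$ on each vertical line and states that $E=\bigcup_{x>0}D_x$ is the unique chain control set, jumps being measured in the Euclidean distance. The proof there separates the two signs of $d$ and, for $d<0$, even and odd times. It estimates geometric sums, builds chains inductively along the boundary of $E$, and follows chains through a strip outside $E$.

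In this work we derive the whole theorem from two facts, each checked on a single step of the system. First, every point of $E$ can return to itself in two steps. As $E$ is convex, chains are then obtained by subdividing a segment. Second, each step contracts the vertical distance to $E$. Applied at the point of a closed chain where that distance is largest, this gives the maximality of the sets $D_x$, the maximality of $E$ and its uniqueness together. The proof needs no formula for the solutions, no distinction of cases and no result from the theory of chain recurrence.

The ingredients have precedents. Constant and alternating controls are already used in \cite{CCS}, for invariance and for approximate controllability on each line. Moving along a connected set of recurrent points, and excluding chain recurrence by a Lyapunov function, are classical ideas from Conley's theory \cite{Con}. The former appears in the proof of \cite[Theorem 3.1]{DS}. A recent instance of the latter is Vrabel's estimate, along chains, of the distance to the invariant graph of a contracting skew-product semiflow \cite[Section 5.1]{Vra}. Our contribution is the reduction of the theorem to the two facts above.

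Section 2 contains the definitions. Section 3 proves the two facts and finds the control sets, and Section 4 finds the chain control set. Section 5, which is not needed for the main theorem, treats the same systems for $d=\pm1$.

\section{Preliminaries}

Let $X$ be an open subset of $\mathbb{R}^2$. As in the proofs of \cite{CCS}, distances are given by the Euclidean norm $\|\cdot\|$. Let $U$ be a compact convex neighborhood of the origin in a Euclidean space, and put $\mathcal{U}=U^{\mathbb{Z}}$ and $\mathbb{N}=\{1,2,\ldots\}$. A family of diffeomorphisms $f_u:X\to X$, $u\in U$, defines the system
\begin{equation*}
\Sigma:\quad p_{k+1}=f_{u_k}(p_k),\qquad u_k\in U.
\end{equation*}
Its solution with $p_0=p$ and control $u\in\mathcal{U}$ is written $\varphi(k,p,u)$, $k\in\mathbb{Z}$. The reachable sets are $\mathcal{R}_k(p)=\{\varphi(k,p,u):u\in\mathcal{U}\}$ and $\mathcal{R}(p)=\bigcup_{k\in\mathbb{N}}\mathcal{R}_k(p)$.

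\begin{definition}\label{def:cs}
A control set is a nonempty set $D\subset X$ that is maximal among those with these two properties:
\begin{itemize}
\item[1-] each $p\in D$ admits $u\in\mathcal{U}$ with $\varphi(k,p,u)\in D$ for all $k\in\mathbb{N}$;
\item[2-] $D\subset\overline{\mathcal{R}(p)}$ for each $p\in D$.
\end{itemize}
\end{definition}

\begin{definition}
Let $\varepsilon>0$ and $k\in\mathbb{N}$. An $(\varepsilon,k)$-chain from $p$ to $q$ consists of points $p=p_0,\ldots,p_n=q$ of $X$, with $n\geq1$, controls $u^i\in\mathcal{U}$ and integers $k_i\geq k$ such that
\begin{equation*}
\|\varphi(k_i,p_i,u^i)-p_{i+1}\|<\varepsilon,\qquad i=0,\ldots,n-1.
\end{equation*}
A set is chain controllable if such a chain exists for all $\varepsilon$ and $k$ and all points $p,q$ of the set, equal or not.
\end{definition}

\begin{definition}\label{def:ccs}
A chain control set is a nonempty set $F\subset X$ that is maximal among those with these two properties:
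\begin{itemize}
\item[1-] each $p\in F$ admits $u\in\mathcal{U}$ with $\varphi(k,p,u)\in F$ for all $k\in\mathbb{Z}$;
\item[2-] $F$ is chain controllable.
\end{itemize}
\end{definition}

We call $p$ a \emph{$2$-periodic} point if $f_{u''}(f_{u'}(p))=p$ for some $u',u''\in U$. This includes the fixed points of each $f_u$. Using $u'$ and $u''$ alternately gives a solution that alternates between $p$ and $f_{u'}(p)$ for all times in $\mathbb{Z}$.

\begin{proposition}\label{prop:convex}
A convex set of $2$-periodic points is chain controllable.
\end{proposition}

\noindent\textit{Proof:} Given $p,q$ in the set and $(\varepsilon,k)$, take an integer $n>\|q-p\|/\varepsilon$ and put $p_i=p+\frac{i}{n}(q-p)$. Each $p_i$ has a control $u^i$ with $\varphi(2k,p_i,u^i)=p_i$, and $\|p_i-p_{i+1}\|<\varepsilon$. $\blacksquare$

\section{Control sets of $\Sigma$}

We identify $\mathrm{Aff}(2,\mathbb{R})$ with $G=(0,\infty)\times\mathbb{R}$, the product being $(x,y)\cdot(s,t)=(xs,t+ys)$. The linear systems on $X=G$ are given by
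\begin{equation*}
f_u(x,y)=\bigl(h(u)x,\;a(x-1)+dy+g(u)x\bigr),
\end{equation*}
where $a,d\in\mathbb{R}$, $d\neq0$, and $h>0$ and $g$ are smooth functions on $U$ with $h(0)=1$ and $g(0)=0$ (see \cite{CSCA}). As in \cite{CCS}, \emph{we assume from now on that $h\equiv1$}. Thus $x$ is constant along solutions.

Since $U$ is compact and connected, $g(U)$ is an interval $[c-\rho,c+\rho]$ with $\rho\geq0$. For $d\neq1$ we measure height from the line of points fixed by the middle value $g(u)=c$, that is, we put
\begin{equation*}
z=y-\ell(x),\qquad \ell(x)=\frac{(a+c)x-a}{1-d}.
\end{equation*}
Because $\ell(x)=d\ell(x)+(a+c)x-a$, one step of the system reads
\begin{equation}\label{eq:step}
z\longmapsto dz+vx,\qquad\text{where } v=g(u)-c \text{ is arbitrary in }[-\rho,\rho].
\end{equation}
For $0<|d|<1$ define
\begin{equation*}
r=\frac{\rho}{1-|d|},\qquad E=\{(x,y)\in G:|z|\leq rx\},\qquad D_x=E\cap(\{x\}\times\mathbb{R}).
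\end{equation*}

These are the sets of \cite{CCS}. Indeed, the minimum and maximum of $(a+g(u))x-a$ over $U$ are $m(x)=(1-d)\ell(x)-\rho x$ and $M(x)=(1-d)\ell(x)+\rho x$. Writing the endpoints $\ell(x)\pm rx$ in terms of them gives
\begin{equation}\label{eq:Dx}
D_x=
\begin{cases}
\{x\}\times\left[\dfrac{m(x)}{1-d},\dfrac{M(x)}{1-d}\right], & 0<d<1,\\[3ex]
\{x\}\times\left[\dfrac{m(x)+dM(x)}{1-d^2},\dfrac{M(x)+dm(x)}{1-d^2}\right], & -1<d<0.
\end{cases}
\end{equation}

The next proposition contains the two facts mentioned in the introduction.

\begin{proposition}\label{prop:key}
Let $h\equiv1$ and $0<|d|<1$.
\begin{itemize}
\item[(a)] Every point of $D_x$ is $2$-periodic, along a solution contained in $D_x$.
\item[(b)] If for every $\varepsilon>0$ there is an $(\varepsilon,1)$-chain from $p$ to $p$, then $p\in E$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof:} (a) Let $\sigma=\pm1$ be the sign of $d$, and let $|z|\leq rx$. The value $v=(\sigma-d)z/x$ is admissible, since $|v|\leq(1-|d|)r=\rho$. By (\ref{eq:step}) it sends $z$ to $\sigma z$. The new point lies in $D_x$, and the same rule sends it to $\sigma^2z=z$.

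(b) Let $V=\max\{|z|-rx,\,0\}$, which vanishes exactly on $E$. As a maximum of three affine functions of $(x,y)$, it has a Lipschitz constant $L$. Since $r-\rho=|d|r$, for $|v|\leq\rho$ we have
\begin{equation*}
|dz+vx|-rx\;\leq\;|d||z|-(r-\rho)x\;=\;|d|\,(|z|-rx).
\end{equation*}
Hence $V\circ f_u\leq|d|\,V$ for every $u\in U$.

Take an $(\varepsilon,1)$-chain $p_0,\ldots,p_n$ from $p$ to $p$, and let $W=\max_j V(p_j)$. Since $p_0=p_n$, we have $W=V(p_{i+1})$ for some $i\in\{0,\ldots,n-1\}$. Then
\begin{equation}\label{eq:max}
W\;\leq\;V(\varphi(k_i,p_i,u^i))+L\varepsilon\;\leq\;|d|\,W+L\varepsilon.
\end{equation}
So $V(p)\leq W\leq L\varepsilon/(1-|d|)$. As $\varepsilon$ is arbitrary, $V(p)=0$. $\blacksquare$

\begin{proposition}\label{prop:cs}
If $h\equiv1$ and $0<|d|<1$, the control sets of $\Sigma$ are exactly the sets $D_x$, $x>0$.
\end{proposition}

\noindent\textit{Proof:} By Proposition \ref{prop:key}(a), $D_x$ has property 1 of Definition \ref{def:cs}. Given $p,q\in D_x$, choose $u\in\mathcal{U}$ with $\varphi(2k,q,u)=q$ for all $k$. By (\ref{eq:step}), each map of the system multiplies distances on a vertical line by $|d|$. Therefore
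\begin{equation*}
\|\varphi(2k,p,u)-q\|=|d|^{2k}\|p-q\|\longrightarrow0,
\end{equation*}
which is property 2.

Conversely, let $D$ be a nonempty set with property 2. It lies on one vertical line, because each $\overline{\mathcal{R}(p)}$ does. Every $p\in D$ belongs to $\overline{\mathcal{R}(p)}$, so for each $\varepsilon>0$ there is an $(\varepsilon,1)$-chain from $p$ to $p$ with $n=1$. By Proposition \ref{prop:key}(b), $D$ is contained in some $D_x$. The sets $D_x$ are nonempty and pairwise disjoint, so they are exactly the maximal sets with properties 1 and 2. $\blacksquare$

\section{Chain control sets of $\Sigma$}

We can now prove the main theorem of \cite{CCS}.

\begin{theorem}\label{thm:main}
If $h\equiv1$ and $0<|d|<1$, the unique chain control set of $\Sigma$ is
\begin{equation*}
E=\bigcup_{x>0}D_x,
\end{equation*}
the union of the control sets (\ref{eq:Dx}), each of which has empty interior.
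\end{theorem}

\noindent\textit{Proof:} The sets $D_x$ lie on vertical lines and are control sets by Proposition \ref{prop:cs}. By Proposition \ref{prop:key}(a), $E$ has property 1 of Definition \ref{def:ccs} and consists of $2$-periodic points. It is convex, being defined by the affine inequalities $x>0$ and $\pm z\leq rx$, so it has property 2 by Proposition \ref{prop:convex}. By Proposition \ref{prop:key}(b), every chain controllable set is contained in $E$. Hence $E$ is maximal, and no other set is. $\blacksquare$

\begin{remark}
The theorem also holds for the distance of a left-invariant Riemannian metric on $G$. A segment can still be divided into short steps, so Proposition \ref{prop:convex} remains true. A jump shorter than $\varepsilon$ now goes from a point $q$ to $q'=q\cdot(s,t)$, with $(s,t)$ within $\varepsilon$ of $(1,0)$, and $z(q')=sz(q)+t+(1-s)a/(1-d)$. Thus $V(q')\leq(1+\eta)V(q)+\eta$, where $\eta$ does not depend on $q$ and tends to $0$ with $\varepsilon$. Inequality (\ref{eq:max}) becomes $W\leq(1+\eta)|d|W+\eta$, which again forces $V(p)=0$.
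\end{remark}

\section{Control sets and chain controllability for $d=\pm1$}

We finish with the cases considered in \cite[Section 5]{CCS}, again for the Euclidean distance. As before, $m(x)$ and $M(x)$ are the extreme values of $(a+g(u))x-a$ over $U$.

\begin{proposition}
Let $h\equiv1$ and $x>0$. The line $\{x\}\times\mathbb{R}$ is a control set if $d=1$ and $m(x)<0<M(x)$, and also if $d=-1$ and $g$ is not constant. For $d=1$, the control sets in this line are its single points if $m(x)M(x)=0$, and there are none if $m(x)M(x)>0$.
\end{proposition}

\noindent\textit{Proof:} For $d=1$, a step adds to $y$ an arbitrary element of $[m(x),M(x)]$. For $d=-1$, two steps of (\ref{eq:step}) add an arbitrary element of $[-2\rho x,2\rho x]$. In the first two cases of the statement these intervals are neighborhoods of $0$. Hence $\mathcal{R}(p)$ is the whole line for each of its points $p$, and the line is a control set.

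If $d=1$ and $m(x)M(x)\geq0$, all increments have the same weak sign, so a control set cannot contain two points of the line. A single point is then a control set exactly when some $f_u$ fixes it, that is, when $m(x)M(x)=0$. $\blacksquare$

\medskip
For $d=-1$ and nonconstant $g$, the next result is in \cite[Proposition 16]{CCS}. For $d=1$ it extends \cite[Proposition 15]{CCS}, which concerns the region $m(x)\leq0\leq M(x)$. It is analogous to the chain transitivity of the center space of a linear flow \cite[Section 3]{CSV}.

\begin{proposition}
If $h\equiv1$ and $d=\pm1$, then $G$ is chain controllable, and hence is the unique chain control set.
\end{proposition}

\noindent\textit{Proof:} For $d=-1$, the value $v=0$ in (\ref{eq:step}) sends $z$ to $-z$. So every point of $G$ is $2$-periodic, and Proposition \ref{prop:convex} applies.

Let $d=1$, and fix $p,q\in G$ and $(\varepsilon,k)$. From any point, an $(\varepsilon,k)$-chain reaches any prescribed vertical line of $G$: alternate $k$ steps of the system with short horizontal jumps towards that line. So there is a chain from $p$ to a point $p'$ of $\Lambda=\{1\}\times\mathbb{R}$, and a chain from $(1,0)$ to the vertical line through $q$. Vertical translations are isometries that commute with every $f_u$. A translate of the second chain therefore goes from some $q'\in\Lambda$ to $q$. Finally, $f_0$ fixes every point of $\Lambda$, so Proposition \ref{prop:convex} gives a chain from $p'$ to $q'$. The three chains together lead from $p$ to $q$. $\blacksquare$

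\end{document}
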